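\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}

\title{Limits of Local Polynomial Regressions\\ in One and Several Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is shown that the sign change condition for local polynomial regression
with non-negative weights survives passage to the limit on the line, and
disappears in several variables. On the line, a kernel of exact order $p$
with a finite absolute $p$th moment and more than $p$ sign changes is not an
$\ell^1$ limit of such regressions, whatever their degrees. In $d\ge2$
variables, on a lattice or any design which fills a cone, every finitely
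supported kernel which is exact on constants is such a limit, provided that an
estimate of $f(t)$ gives an observation at $t$ a coefficient in $[0,1]$.
On these designs, remote points of arbitrarily small total weight can imitate
any quadratic penalty which vanishes on constants: a penalized fit of degree
$m\ge1$ is a limit of unpenalized fits of degree $d(m+1)^2$. The order $m^2$
cannot be lowered.
\end{abstract}

\section{Local Polynomial Regression of Unrestricted Degree}

We consider measurements $y(x)$ of a function $f$ at the points of a design
$X\subset\R^d$. The design may be infinite, but each bounded set contains
finitely many of its points. A kernel $K$ on $X$ gives the estimate
$\sum_x K(x)y(x)$ of a derivative $\partial^qf(t)$. Let $\Pi_m$ be the space
of polynomials of total degree at most $m$, with $\Pi_{-1}=\{0\}$. The kernel
is of type $(q,p)$ if
\[
 \sum_x K(x)g(x)=\partial^qg(t)\qquad\mbox{for all }g\in\Pi_{p-1}.
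\]
We compare kernels in the norms $\|K\|_s=\sum_x|K(x)|(1+|x|)^s$. If $s\ge0$,
$|f(x)|\le c(1+|x|)^s$, and the errors have mean zero and variance at most
$\sigma^2$, then the estimates given by $K$ and $L$ differ by at most
$(c+\sigma)\|K-L\|_s$ in root mean square.

A {\em weighting} is a non-negative, finitely supported function $w$ on $X$.
Put $E_w(g)=\sum_x w(x)g(x)^2$. For a positive definite quadratic form $A$ on
$\Pi_m$ with an orthonormal basis $\{e_i\}$, let
\[
 C[A,m](t,x)=\sum_i e_i(t)e_i(x).
\]
This polynomial does not depend on the basis. When $A=E_w$, it is the
Christoffel--Darboux kernel of $w$. Local polynomial regression (LPR) of
degree $M$ minimizes $\sum_xw(x)(g(x)-y(x))^2$ over $g\in\Pi_M$ and reports
$\partial^qg(t)$. We always require $E_w$ to be positive definite on $\Pi_M$.
The kernel of this estimate is
\begin{equation}\label{LPR}
 L(x)=w(x)\,\partial_t^q\,C[E_w,M](t,x),
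\end{equation}
a weighting times a polynomial (see M\"uller (1987), D. Levin (1998)).

For $d=1$, Sidorenko and Riedel (1993) proved that a finitely supported kernel
of type $(q,p)$ comes from an LPR of degree $p-1$ exactly when it changes sign
at most $p-1$ times. The cubic case goes back to Henderson (1916); see Loader
(1999, Chapter~1). Their theorem concerns exact equality at a fixed degree.
But a few remote points with very small coefficients can raise the order of a
kernel while hardly changing the estimate, and a higher order permits more
sign changes. We therefore ask which kernels are {\em limits} of LPR kernels
when the degree is free. On the line, at most one sign change is gained.

\head{Theorem 1.}
{\em Let $X\subset\R$ be infinite and $0\le q<p$. Let $K$ be of type $(q,p)$,
with $\|K\|_p<\infty$ and $\mu=\sum_xK(x)(x-t)^p\ne0$. Then $K$ is a limit in
$\|\cdot\|_0$ of LPR kernels for $f^{(q)}(t)$, of arbitrary degrees, if and
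only if either
\begin{enumerate}
\item[(a)] $K$ has at most $p-1$ sign changes, or
\item[(b)] $K$ has exactly $p$ sign changes, and its sign after the last one
is opposite to the sign of $\mu$.
\end{enumerate}}

For example, the kernel
\begin{equation}\label{EX}
 \big(K(-3),\ldots,K(3)\big)=\tfrac1{10}\,(1,-1,5,0,5,-1,1)
\end{equation}
is of type $(0,2)$ at $t=0$, with $\mu=2$ and four sign changes. It lies at a
positive distance from the set of all LPR kernels for $f(0)$ on $\Z$. We show
next that the same kernel, placed on an axis of $\Z^2$, is a limit of LPR
kernels.

\section{Equivalence of Penalties and Remote Weightings}

It is known that a quadratic penalty in least squares can be replaced by
artificial observations (Marquardt (1970)). Their regressors are chosen freely
and their responses are set to zero. We show that in several variables, actual
design points with their actual responses will serve, if the degree is raised.

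We say that $X$ {\em fills a cone} if, for every $z$ in some non-empty open
cone, there are points $\xi(\rho)\in X$ with $\xi(\rho)/\rho\to z$ as
$\rho\to\infty$. The lattice $\Z^d$ does so, and so does its intersection with
a half-space or an orthant. Thus boundary estimation is included.
Given a real $s$, a sequence of weightings $w_j$ is {\em negligible} if the
supports eventually avoid each bounded set and
\[
 \sum_xw_j(x)(1+|x|)^{2s}\to0 .
\]
For $s\ge0$, the total weight of a negligible sequence tends to zero.

A penalized fit minimizes $\sum_xu(x)(g(x)-y(x))^2+Q(g)$ over $g\in\Pi_m$,
where $u$ is a weighting and $Q$ is a non-negative quadratic form. Its kernel
for $\partial^qf(t)$ is $u(x)\,\partial_t^qC[E_u+Q,m](t,x)$.

\head{Theorem 2.}
{\em Let $d\ge2$, let $X$ fill a cone, and let $0\le p\le m$ and $s<p$.
Suppose that $Q$ vanishes on $\Pi_{p-1}$ and that $E_u+Q$ is positive definite
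on $\Pi_m$. Put $M=d(m+1)^2$. Then there is a negligible sequence $w_j$ such
that, coefficient by coefficient,
\begin{equation}\label{CONV}
 C[E_{u+w_j},M]\to C[E_u+Q,m].
\end{equation}
For every $q$, the kernel of the LPR of degree $M$ with weighting $u+w_j$
tends to the kernel of the penalized fit in $\|\cdot\|_s$, uniformly for $t$
in bounded sets.}

\medskip
One weighting serves all estimation points and all derivatives, so we can also
treat whole smoothers. Let $S\subset X$ be finite. A smoother on $S$ is an
estimate $\hat f(t)=\sum_{x\in S}K(t,x)y(x)$, defined for all $t\in\R^d$. Its
{\em hat matrix} is $[K(x',x)]_{x',x\in S}$.

\head{Theorem 3.}
{\em Let $d\ge2$, let $X$ fill a cone, and let $0\le s<p$. Let $u$ be a
weighting with support $S$, and suppose that no non-zero element of
$\Pi_{p-1}$ vanishes on $S$. For a smoother on $S$ which is of class $C^r$ in
$t$ and reproduces $\Pi_{p-1}$, the following are equivalent.
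\begin{enumerate}
\item[(a)] There are degrees $M_j$ and a negligible sequence $w_j$ such that,
for all $|q|\le r$, the kernel of the LPR of degree $M_j$ with weighting
$u+w_j$ tends to $\partial_t^qK(t,\cdot)$ in $\|\cdot\|_s$, uniformly for $t$
in bounded sets.
\item[(b)] The matrix $[u(x')K(x',x)]$ is symmetric, and the eigenvalues of
the hat matrix lie in $[0,1]$.
\end{enumerate}}

For constant $u$, condition (b) is familiar from Cohen (1966), who showed it
to be necessary for admissibility in estimating a normal mean vector. It holds
for thin plate smoothing splines. Barthelm\'e et al.\ (2022) obtain polynomial
regression as a limit of Gaussian process regressions; Theorem~3 goes in the
opposite direction. At a single estimation point, only a bound on the leverage
remains.

\head{Corollary 1.}
{\em Let $d\ge2$, let $X$ fill a cone, and let $0\le s<p$. Fix $t$. For each
$q$ in a finite set of multi-indices, let $K_q$ be a finitely supported kernel
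of type $(q,p)$. If $t\in X$ and $q=0$ is in the set, assume that
$0\le K_0(t)\le1$. Then there are a degree $M$ and one sequence of weightings
whose LPR kernels of degree $M$ tend to $K_q$ in $\|\cdot\|_s$ for all these
$q$. The assumption on $K_0(t)$ is necessary.}

\medskip
Thus no restriction on the sign pattern survives in several variables. The
weightings which we construct are neither radial nor monotone, and their
remote points lie at several widely separated distances. We do not bound these
distances, and we do not propose the weightings for practical use. They show
that non-negativity of the weights, without a bound on the degree or a
condition on their shape or support, says almost nothing about the estimator.

Local limits of Christoffel--Darboux kernels take universal forms under
regularity assumptions on the measure; see Eichinger, Luki\'c and Simanek
(2021) for one variable and Kro\'o and Lubinsky (2013) for several. On the
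line, some structure persists with no assumptions. By the Christoffel--Darboux
formula, $(t-x)C[E_w,M](t,x)$ has rank at most two, and this passes to limits.
In several variables, only positivity persists.

\head{Corollary 2.}
{\em Let $d\ge2$ and let $X$ fill a cone. Every continuous, real, symmetric,
positive semidefinite kernel on $\R^d\times\R^d$ is a locally uniform limit of
Christoffel--Darboux kernels of weightings on $X$.}

\medskip
The closest statement known to us is due to Lasserre (2022), who deduces it
from a theorem of Nesterov: each polynomial in the interior of the cone of
sums of squares is the reciprocal Christoffel function of a linear functional.
That statement is exact, but it concerns only the diagonal $t=x$, and for
$d\ge2$ the functional need not come from a measure.

\section{A Lower Bound for the Degree}

Theorem~2 squares the degree. We show that this is necessary in every
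dimension, even to match the hat matrix alone, and even if the added weights
are unrestricted.

\head{Theorem 4.}
{\em Let $0\le p\le m$, and let $u$ be a weighting with support $S$ such that
$E_u$ is positive definite on $\Pi_m$. Put $N=\dim\Pi_m-\dim\Pi_{p-1}$, and
suppose that
\[
 \binom{2M+d}{d}<\frac{N(N+1)}2 .
\]
Then for almost every non-negative form $Q$ on $\Pi_m$ which vanishes on
$\Pi_{p-1}$, the hat matrix of the penalized fit is not a limit of the
$S\times S$ blocks of hat matrices of LPRs of degree at most $M$ whose
weightings equal $u$ on $S$.}

\medskip
Hence, for fixed $d\ge2$ and $p$, the least degree $M(m)$ which can replace
$d(m+1)^2$ in Theorem~2 satisfies
\[
 \frac{1+o(1)}{2\,(2\cdot d!)^{1/d}}\;m^2\;\le\;M(m)\;\le\;d(m+1)^2
 \qquad(m\to\infty).
\]

The condition $s<p$ cannot be weakened to $s\le p$ either. Place the kernel
(\ref{EX}) on an axis of $\Z^2$. An LPR kernel close to it in $\|\cdot\|_2$
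has a non-zero second moment, and so has degree at most one. By (\ref{LPR}) it
changes sign at most once along the axis, whereas closeness requires four sign
changes.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}
\section*{Appendix. Proofs}

The three lemmas prepare the proof of Theorem~2, and we keep its assumptions
and its value of $M$. After a linear change of coordinates, the cone contains
every non-zero vector with non-negative entries. The parameter $\rho$ tends to
infinity through the integers, and $\tau=1/\log\rho$.

Let $\cK(u)$ be the set of all limits of $C[E_{u+w_j},M]$ along negligible
sequences $w_j$. A diagonal argument gives the following rule:
\begin{equation}\label{DIAG}
 w_j\mbox{ negligible},\quad C_j\in\cK(u+w_j),\quad C_j\to C
 \quad\Longrightarrow\quad C\in\cK(u).
\end{equation}
The choice $w_j=0$ shows that $\cK(u)$ is closed.

\head{Lemma 1.}
{\em Let $A$ be positive definite on $\Pi_a$, let $A_\rho$ be quadratic forms
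on $\Pi_n$, and let $\Phi_\rho:\Pi_a\times\R^J\to\Pi_n$ be linear bijections.
Suppose that for every $(g,b)$,
\[
 \Phi_\rho(g,b)\to g,\qquad A_\rho(\Phi_\rho(g,b))\to A(g)+|b|^2 .
\]
Then $A_\rho$ is positive definite for large $\rho$, and
$C[A_\rho,n]\to C[A,a]$.}

\head{Proof.}
The forms $A_\rho\circ\Phi_\rho$ converge to a positive definite form, so they
are eventually positive definite. Join an $A$-orthonormal basis $\{e_i\}$ of
$\Pi_a$ to the standard basis of $\R^J$, and apply the Gram--Schmidt process
for $A_\rho\circ\Phi_\rho$. The resulting basis tends to the original one. Its
image under $\Phi_\rho$ is an $A_\rho$-orthonormal basis of $\Pi_n$, whose
members tend to the $e_i$ and to $J$ zeros. \hfill$\Box$

\medskip
For $g\in\Pi_n$, let $g_n$ be its homogeneous part of degree $n$. For a
homogeneous polynomial $h$, put $\bar h(\gamma)=h(1,\gamma)$, where
$\gamma\in\N^{d-1}$ and $\N=\{0,1,\ldots\}$. We use the forward differences at
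the origin,
\[
 \Delta^\alpha\phi=\sum_{\gamma\le\alpha}(-1)^{|\alpha-\gamma|}
 \binom\alpha\gamma\phi(\gamma).
\]
Given sets $\cA_l\subset\{\alpha\in\N^{d-1}:|\alpha|=l+2\}$ and real functions
$v_l$ on $\{\gamma:|\gamma|\le l+2\}$, define
\[
 R_n(\phi)=\sum_{l=n}^{M-1}\ \sum_{\alpha\in\cA_l}
 \big(\Delta^\alpha(v_l\phi)\big)^2 .
\]
The next lemma removes a penalty of this kind one degree at a time, with
points near the hyperplane at infinity. Lowering the degree by placing points
on a hyperplane is the idea of the Horace method of Hirschowitz (1985). Here
the displacements from the hyperplane encode the penalty.

\head{Lemma 2.}
{\em Let $p\le n\le M$. For any weighting $u$ and any $\cA_l$ and $v_l$, if
$A(g)=E_u(g)+R_n(\bar g_n)$ is positive definite on $\Pi_n$, then
$C[A,n]\in\cK(u)$.}

\head{Proof.}
We use downward induction on $n$. For $n=M$ there is no penalty, and we take
$w_j=0$. Let $n<M$ and $T=\{\gamma\in\N^{d-1}:|\gamma|\le n+1\}$. A function
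$\phi$ has a unique interpolant $I\phi$ of degree at most $n+1$ on $T$. If
$|\alpha|=n+2$, then $\Delta^\alpha I\phi=0$, and $\phi-I\phi$ vanishes at
every $\gamma\le\alpha$ other than $\alpha$. Therefore
\begin{equation}\label{REM}
 \phi(\alpha)-I\phi(\alpha)=\Delta^\alpha\phi .
\end{equation}

Fix $\eta>0$ so small that all $a_\gamma=1+\eta v_n(\gamma)$ are positive. For
$\gamma\in T\cup\cA_n$, put $z_\gamma=(1,\gamma)/a_\gamma$, and choose
$\xi_\gamma\in X$ with $\xi_\gamma/\rho\to z_\gamma$. These points are distinct
for large $\rho$. A homogeneous $h$ of degree $n+1$ satisfies
$h(z_\gamma)=a_\gamma^{-n-1}\bar h(\gamma)$. So such polynomials interpolate
uniquely at the points $z_\gamma$, $\gamma\in T$, and also at the points
$\xi_\gamma/\rho$, $\gamma\in T$, for large $\rho$.

For $g\in\Pi_n$ and $b\in\R^T$, let $\Phi=\Phi_\rho(g,b)=g+h/\rho$, where $h$
is homogeneous of degree $n+1$ and is determined by
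\[
 \rho^{-n}\Phi(\xi_\gamma)=\rho^{-n}g(\xi_\gamma)+h(\xi_\gamma/\rho)
 =\tau b_\gamma,\qquad\gamma\in T .
\]
This is a linear bijection onto $\Pi_{n+1}$. Since
$\rho^{-n}g(\xi_\gamma)\to a_\gamma^{-n}\bar g_n(\gamma)$, the polynomial $h$
converges, and in the limit $\bar h(\gamma)=-a_\gamma\bar g_n(\gamma)$ on $T$.
Thus
\[
 \Phi\to g,\qquad \bar h\to-\bar g_n-\eta I(v_n\bar g_n).
\]
By (\ref{REM}), for $\alpha\in\cA_n$,
\[
 \rho^{-n}\Phi(\xi_\alpha)\to
 a_\alpha^{-n-1}\,\eta\,\Delta^\alpha(v_n\bar g_n).
\]

Let $w_\rho$ equal $\rho^{-2n}\tau^{-2}$ at $\xi_\gamma$ for $\gamma\in T$,
equal $\rho^{-2n}\eta^{-2}a_\alpha^{2n+2}$ at $\xi_\alpha$ for
$\alpha\in\cA_n$, and vanish elsewhere. This sequence is negligible because
$s<n$. On $\Pi_{n+1}$ define
\[
 A_\rho(F)=E_{u+w_\rho}(F)+\rho^2R_{n+1}(\bar F_{n+1}).
\]
Then $A_\rho(\Phi)\to A^\eta(g)+|b|^2$, where
\[
 A^\eta(g)=E_u(g)+\sum_{\alpha\in\cA_n}\big(\Delta^\alpha(v_n\bar g_n)\big)^2
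 +R_{n+1}\big(\bar g_n+\eta I(v_n\bar g_n)\big).
\]
As $\eta\to0$ we have $A^\eta\to A$, so $A^\eta$ is positive definite for
small $\eta$. For such $\eta$, Lemma~1 shows that $A_\rho$ is eventually
positive definite and that $C[A_\rho,n+1]\to C[A^\eta,n]$. The induction
hypothesis, with the functions $\rho v_l$, gives
$C[A_\rho,n+1]\in\cK(u+w_\rho)$. By (\ref{DIAG}), $C[A^\eta,n]\in\cK(u)$. Now
let $\eta\to0$. \hfill$\Box$

\medskip
We next fix the sets $\cA_l$. Put $k=m+1$ and $n=(d-1)k^2$, so that $n>m$ and
$M=n+k^2$. For $n\le l<M$, let
\begin{align*}
 \cA_l&=\{\alpha\in\N^{d-1}:\ |\alpha|=l+2,\
 \alpha_i\in\{k-1,2k-1,\ldots,k^2-1\}\mbox{ for }i\ge2\},\\
 B&=\{\beta\in\N^{d-1}:\ \beta_1<k^2,\ \beta_i<k\mbox{ for }i\ge2\}.
\end{align*}
The conditions on $\alpha_2,\ldots,\alpha_{d-1}$ leave $\alpha_1>k^2$. Hence
$\cA_l$ has $k^{d-2}$ elements, and there are $k^d$ pairs $(l,\alpha)$. The
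set $B$ has $k^d$ elements, all with $|\beta|\le n$. For $v=(v_l)$ write
\[
 \lambda_v(\phi)=\big(\Delta^\alpha(v_l\phi)\big)_{l,\alpha}\in\R^{k^d},
 \qquad\mbox{so that}\quad R_n(\phi)=|\lambda_v(\phi)|^2 .
\]

\head{Lemma 3.}
{\em Every linear map from $U={\rm span}\{\gamma^\beta:\beta\in B\}$ to
$\R^{k^d}$ is the restriction of some $\lambda_v$.}

\head{Proof.}
Fix $l$. For $\alpha\in\cA_l$ and $\beta\in B$ we have $\beta\le\alpha$. Put
\[
 \phi_{\alpha\beta}(\gamma)=\prod_{i=1}^{d-1}\ \prod_{j=0}^{\beta_i-1}
 (\gamma_i-\alpha_i+j).
\]
For fixed $\alpha$ these polynomials form a basis of $U$, since $B$ is a box.
The definition of $\Delta^\alpha$ gives
\[
 \Delta^\alpha(v_l\phi_{\alpha\beta})
 =\frac{\alpha!}{(\alpha-\beta)!}\,\Delta^{\alpha-\beta}v_l .
\]
The multi-indices $\alpha-\beta$ are distinct. Indeed, for $i\ge2$ the number
$\alpha_i-\beta_i$ determines $\alpha_i$, and $|\alpha|=l+2$ then determines
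$\alpha_1$. The numbers $\Delta^\gamma v_l$, $|\gamma|\le l+2$, are related to
the values of $v_l$ by a triangular matrix with unit diagonal, so they can be
prescribed freely. \hfill$\Box$

\head{Proof of Theorem 1.}
Take $t=0$. Suppose first that (a) or (b) holds. We may assume that $K$ has
finite support. To see this, choose a finite subset of the support whose
vectors $(1,x,\ldots,x^p)$ span the same space as those of the whole support.
Cut off a distant tail of $K$, and restore the moments up to order $p$ by a
correction on that subset. The correction tends to zero, so it eventually
changes no sign.

In case (a), $K$ is an LPR kernel by the theorem of Sidorenko and Riedel. (If
the support has fewer than $p$ points, use interpolation at $p$ points which
include it.) In case (b), let $\epsilon$ be the sign of $K$ after its last
sign change. Choose $p$ points $x_i$ of the support, with Lagrange polynomials
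$\ell_i$, and put $\omega(x)=\prod_i(x-x_i)$. For $\xi\in X$ with $|\xi|$
large, let
\[
 L=K-\frac{\mu}{\omega(\xi)}\Big(\delta_\xi-\sum_i\ell_i(\xi)\delta_{x_i}\Big),
\]
where $\delta_x$ is the unit mass at $x$. Then $L$ is of type $(q,p+1)$ and
$\|L-K\|_0=O(1/|\xi|)$. The sign of $L(\xi)$ is
$\epsilon\,({\rm sign}\,\xi)^p$, which is the sign of $K$ at the nearer end of
its support. So $L$ has $p$ sign changes, and it is an LPR kernel of degree
$p$.

Conversely, let LPR kernels $L_j$ of degrees $M_j$ tend to $K$, and suppose
that $K$ has at least $p$ sign changes. By (\ref{LPR}), $L_j$ has at most
$M_j$ sign changes. Placing one zero at each of them, we obtain
$H_j(x)=\sum_ih_{j,i}x^i$ of degree at most $M_j$, with only real zeros, such
that $\nu_j=L_jH_j$ is positive on the support of $L_j$. For a kernel $L$ put
\[
 F_L(z)=\sum_x\frac{L(x)}{z-x}-\frac{q!}{z^{q+1}} .
\]
The kernel $L_j$ is exact for the polynomial
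$x\mapsto(H_j(z)-H_j(x))/(z-x)$. This means that
\[
 H_j(z)F_{L_j}(z)=\sum_x\frac{\nu_j(x)}{z-x}-q!\sum_{i\le q}h_{j,i}z^{i-q-1}.
\]
It is also exact for $H_j$, so $\sum_x\nu_j(x)=q!\,h_{j,q}$. Together these
give
\begin{equation}\label{ID}
 zH_j(z)F_{L_j}(z)=\sum_{x\ne0}\nu_j(x)\frac{x}{z-x}
 -q!\sum_{i<q}h_{j,i}z^{i-q}.
\end{equation}

For large $j$, $L_j$ changes sign, so its support contains a point other than
$0$. We may therefore multiply $H_j$ by a positive number so that
\[
 \sum_{x\ne0}\nu_j(x)+\sum_{i<q}|h_{j,i}|=1 .
\]
Along a subsequence, $h_{j,i}\to h_i$ for $i<q$, $\nu_j(x)\to\nu(x)$ for
$x\ne0$, and $\sum_{x\ne0}\nu_j(x)\to\sum_{x\ne0}\nu(x)+\nu_\infty$ with
$\nu_\infty\ge0$. The right side of (\ref{ID}) then converges, locally
uniformly off $X\cup\{0\}$, to
\[
 G(z)=\sum_{x\ne0}\nu(x)\frac{x}{z-x}-\nu_\infty-q!\sum_{i<q}h_iz^{i-q}.
\]
Either $G$ has a pole, or the normalization forces $G=-1$. In both cases
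$G\not\equiv0$. Also $F_{L_j}\to F_K$ locally uniformly off $X\cup\{0\}$. As
$z\to\infty$ in the sector $|{\rm Re}\,z|\le{\rm Im}\,z$, dominated
convergence gives
\begin{equation}\label{SEC}
 G(z)\to-\nu_\infty,\qquad
 z^{p+1}F_K(z)=\sum_xK(x)x^p\frac z{z-x}\to\mu .
\end{equation}
In particular $F_K\not\equiv0$. So $H_j\to G/(zF_K)$ uniformly on some disc
with a real center, on which the limit has no zeros.

We now use the Laguerre--P\'olya theorem (B. Ya.\ Levin (1964,
Chapter~VIII)). If real polynomials with only real zeros converge uniformly on
such a disc to a limit which is not identically zero, then they converge
locally uniformly in the plane, and the limit has the form
\[
 H(z)=c\,z^{\kappa}e^{bz-az^2}\prod_i(1-z/\zeta_i)e^{z/\zeta_i}.
\]
Here $a\ge0$, $\kappa\in\N$, the numbers $b,c,\zeta_i$ are real, and
$\sum\zeta_i^{-2}<\infty$. By analytic continuation and (\ref{SEC}),
$H(z)/z^p\to-\nu_\infty/\mu$ in the sector. On the imaginary axis,
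\[
 |H(z)|=|c|\,|z|^\kappa e^{a|z|^2}\prod_i(1+|z|^2/\zeta_i^2)^{1/2}.
\]
Hence $a=0$ and $H$ has at most $p$ zeros. So $H$ is a polynomial times
$e^{b'z}$ with $b'$ real, and the two edges of the sector force $b'=0$. Thus
$H$ is a non-zero polynomial of degree at most $p$, and its coefficient of
$z^p$ is $-\nu_\infty/\mu$.

If $K$ alternates in sign at $x_0<\cdots<x_l$, then so does $H_j$ for large
$j$. By Hurwitz's theorem, $H$ has at least $l$ zeros in $[x_0,x_l]$, counted
with multiplicity. Hence $K$ has exactly $p$ sign changes. Take $l=p$ and any
$x^*>x_p$. For large $j$, Hurwitz's theorem leaves $H_j$ no zeros in
$[x_0,x^*]$ besides its $p$ zeros in $(x_0,x_p)$. Therefore $H_j(x^*)$ has the
sign of $K(x_p)$. So do $H(x^*)$, which is not zero, and the leading
coefficient $-\nu_\infty/\mu$. This proves (b). \hfill$\Box$

\head{Proof of Theorem 2.}
Let $k$, $n$ and $B$ be as in Lemma~3. We first replace $Q$ by remote weights
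and a penalty $R_n$ on $\Pi_n$. Lemma~2 then removes $R_n$.

{\em Choice of the points.}
Put $D=\dim\Pi_m\le k^d$. Choose $D$ elements $\beta$ of $B$, and let $\Omega$
be the set of the corresponding exponents $\omega=(n-|\beta|,\beta)\in\N^d$.
Let $Z$ be spanned by the monomials of $\Pi_n$ whose exponents are not in
$\Omega$. Let $Z'$ be spanned by the monomials of degrees $m+1,\ldots,n$. Both
spaces have dimension $J=\dim\Pi_n-D$, and $\Pi_{n-1}\subset Z$.

Let $z=(z_1,\ldots,z_J)$ be points at which $Z$ interpolates uniquely. For
$\omega\in\Omega$, let $P^z_\omega$ be $x^\omega$ minus its interpolant from
$Z$. These polynomials depend continuously on $z$, and they form a basis of
the polynomials in $\Pi_n$ which vanish at all $z_i$. Consider the linear map
\[
 \Psi_z:\ v\ \longmapsto\
 \Big(\lambda_v\big(\overline{(P^z_\omega)_n}\big)\Big)_{\omega\in\Omega}
 \in\big(\R^{k^d}\big)^\Omega .
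\]
It is onto for the particular points $\kappa+(1,\ldots,1)$, where $\kappa$
runs over the exponents of $Z$. To check this, note that the Newton product
$N_\kappa(x)=\prod_i\prod_{j=1}^{\kappa_i}(x_i-j)$ has leading part
$x^\kappa$, and is non-zero at $\kappa'+(1,\ldots,1)$ exactly when
$\kappa\le\kappa'$. So the $N_\kappa$ with $|\kappa|\le n$ and
$\kappa\notin\Omega$ form a basis of $Z$ with a non-singular triangular
interpolation matrix, and $P^z_\omega=N_\omega$. Then
$\overline{(P^z_\omega)_n}=\gamma^\beta$, and Lemma~3 applies.

Unique interpolation from $Z$ and surjectivity of $\Psi_z$ persist for nearby
$z$. The interpolation determinant of $Z'$ is a non-zero polynomial in $z$. We
can therefore fix $z$, with all points in the positive orthant, such that both
$Z$ and $Z'$ interpolate uniquely and $\Psi_z$ is onto. Choose $\xi_i\in X$
with $\xi_i/\rho\to z_i$. For large $\rho$, the two interpolation operators at
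the points $\xi_i/\rho$ are uniformly bounded, and $\Psi_{\xi/\rho}$ has a
uniformly bounded right inverse.

{\em Choice of the penalty.}
Write $Q(g)=|\Lambda g|^2$, where $\Lambda:\Pi_m\to\R^{k^d}$ is linear and
vanishes on $\Pi_{p-1}$. Let $\pi$ delete the terms of degree above $m$. The
polynomials $P^{\xi/\rho}_\omega(x/\rho)$ span the space $V$ of elements of
$\Pi_n$ which vanish at all $\xi_i$. Their leading parts are
$\rho^{-n}(P^{\xi/\rho}_\omega)_n$, and their images under $\Lambda\pi$ are
$O(\rho^{-p})$. Hence there is $v=O(\rho^{n-p})$ such that
\begin{equation}\label{TOP}
 \lambda_v(\bar P_n)=\Lambda\pi P\qquad\mbox{for all }P\in V .
\end{equation}
Let $w_\rho$ equal $\rho^{-2p}\tau^{-2}$ at each $\xi_i$ and vanish elsewhere.
This sequence is negligible because $s<p$. On $\Pi_n$ define
\[
 A_\rho(F)=E_{u+w_\rho}(F)+|\lambda_v(\bar F_n)|^2 .
\]

{\em Passage to the limit.}
Fix $g\in\Pi_m$ and $b\in\R^J$. Let $c\in Z$ satisfy
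$c(\xi_i)=\rho^p\tau b_i$. Its coefficients of degree $j$ are
$O(\rho^{p-j}\tau)$. If $c'$ is the part of $c$ of degree below $p$, then
$c-c'\to0$. Let $h\in Z'$ satisfy $h(\xi_i)=-(g-c')(\xi_i)$. These values are
$O(\rho^m)$, so the coefficients of $h$ of degree $j>m$ are $O(\rho^{m-j})$,
and $h\to0$. Put
\[
 \Phi=\Phi_\rho(g,b)=(g-c'+h)+c ,\qquad\mbox{where }g-c'+h\in V .
\]
Then $\Phi\to g$ and $E_{w_\rho}(\Phi)=|b|^2$. If $\Phi=0$, then $b=0$, $c=0$
and $g=\pi\Phi=0$. So $\Phi_\rho$ is a linear bijection onto $\Pi_n$, by a
count of dimensions. By (\ref{TOP}),
\[
 \lambda_v(\bar\Phi_n)=\Lambda(g-c')+\lambda_v(\bar c_n)
 =\Lambda g+O(\rho^{n-p})\,O(\rho^{p-n}\tau)\to\Lambda g .
\]
Thus $A_\rho(\Phi)\to E_u(g)+Q(g)+|b|^2$. By Lemma~1, $A_\rho$ is eventually
positive definite and $C[A_\rho,n]\to C[E_u+Q,m]$. By Lemma~2,
$C[A_\rho,n]\in\cK(u+w_\rho)$. Now (\ref{DIAG}) yields (\ref{CONV}).

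{\em Convergence of the kernels.}
Write $C_j=C[E_{u+w_j},M]$ and $H_j=\partial_t^qC_j(t,\cdot)$. The LPR kernel
is $uH_j+w_jH_j$. By (\ref{CONV}), the first term tends to the kernel of the
penalized fit. Moreover,
$E_{u+w_j}(H_j)=\partial_t^q\partial_x^qC_j(t,x)|_{x=t}$ stays bounded. So
\[
 \|w_jH_j\|_s^2\le E_{w_j}(H_j)\sum_xw_j(x)(1+|x|)^{2s}\to0 .
\]
Both limits are uniform for $t$ in bounded sets. \hfill$\Box$

\head{Proof of Theorem 3.}
For any LPR, the matrix $[\sqrt{w(x')w(x)}\,C[E_w,M](x',x)]$ is an orthogonal
projection. Its principal submatrices are symmetric, with eigenvalues in
$[0,1]$. For large $j$ the weighting $u+w_j$ equals $u$ on $S$. Passing to the
limit shows that (a) implies (b).

Assume (b), and give $\R^S$ the inner product with weights $u$. The hat matrix
is self-adjoint and fixes the restrictions of $\Pi_{p-1}$. Their orthogonal
complement has an orthonormal basis of eigenvectors $e_i$, with eigenvalues
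$\theta_i\in[0,1]$. The smoother maps the data $e_i$ to a function $\phi_i$
which equals $\theta_ie_i$ on $S$.

Suppose first that all $\theta_i>0$ and all $\phi_i\in\Pi_m$, where $m\ge p$.
Each element of $\Pi_m$ is uniquely $g+\sum c_i\phi_i+\psi$, where
$g\in\Pi_{p-1}$ and $\psi$ vanishes on $S$. With any Euclidean norm $|\psi|$,
put
\[
 Q\Big(g+\sum c_i\phi_i+\psi\Big)=\sum\theta_i(1-\theta_i)c_i^2+|\psi|^2 .
\]
Then $E_u+Q$ equals $E_u(g)+\sum\theta_ic_i^2+|\psi|^2$, so it is positive
definite. For the data $g_0+\sum y_ie_i$, with $g_0\in\Pi_{p-1}$, the
penalized fit minimizes
\[
 E_u(g-g_0)+\sum\big[(\theta_ic_i-y_i)^2+\theta_i(1-\theta_i)c_i^2\big]
 +|\psi|^2 .
\]
The solution is $g=g_0$, $c_i=y_i$, $\psi=0$. So the smoother is this
penalized fit, and Theorem~2 gives (a) with the fixed degree $d(m+1)^2$.

In general, approximate each $\phi_i$ by a polynomial in the $C^r$ norm on a
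large ball containing $S$. A small interpolating correction makes this
polynomial equal to $\theta_i'e_i$ on $S$, with $\theta_i'\in(0,1]$ close to
$\theta_i$. The first case applies to the resulting smoother, and a diagonal
sequence gives (a). \hfill$\Box$

\head{Proof of Corollary 1.}
The coefficient of $y(t)$ in an LPR estimate of $f(t)$ is a diagonal entry of
an orthogonal projection. So the assumption on $K_0(t)$ is necessary.

Take a finite $S\subset X$ which contains all the supports, and contains $t$
if $t\in X$. Since $X$ fills a cone, we can enlarge $S$ so that no non-zero
element of $\Pi_{p-1}$ vanishes on $S\setminus\{t\}$. We first choose a
weighting $u$ and a hat matrix. If $t\notin X$, or if $q=0$ is not in the set,
take any $u$ with support $S$ and the identity matrix.

Otherwise, there is a kernel $K'$ of type $(0,p)$ on $S\setminus\{t\}$. By
moving $K_0$ slightly towards $(\delta_t+K')/2$, we may assume that
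$0<K_0(t)<1$. Put $a=\delta_t-K_0$ and take the matrix
\[
 \delta_{x'x}-\frac{u(t)\,a(x')\,a(x)}{u(x')\,a(t)} .
\]
Its row $x'=t$ is $K_0$. It fixes the restrictions of $\Pi_{p-1}$, and it has
the symmetry required in Theorem~3. Its only eigenvalue other than $1$ is
\[
 K_0(t)-\frac{u(t)}{a(t)}\sum_{x\in S\setminus\{t\}}\frac{K_0(x)^2}{u(x)},
\]
which lies in $(0,1)$ when $u(t)$ is small.

Choose $m\ge p$ so large that the distinct functionals among the values on $S$
and the derivatives $\partial^q$ at $t$ are independent on $\Pi_m$. Define a
smoother with values in $\Pi_m$ as follows. It reproduces $\Pi_{p-1}$. On a
basis of a complementary subspace of $\R^S$, it has the values prescribed by
the hat matrix and the derivatives prescribed by the $K_q$. These
prescriptions also hold on $\Pi_{p-1}$, and hence for all data. The first case
in the proof of Theorem~3 now applies. The degree $d(m+1)^2$ does not depend
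on the small change made to $K_0$, so that change can be sent to zero.
\hfill$\Box$

\head{Proof of Corollary 2.}
On a given cube, apply the same tensor Bernstein operator to both arguments of
the kernel. This gives uniform approximations by positive semidefinite
polynomial kernels. If such a kernel has degree at most $m$ in each argument,
add a small positive multiple of $\sum_{|\alpha|\le m}t^\alpha x^\alpha$. The
coefficient matrix is then positive definite, so the kernel is $C[Q,m]$, where
$Q$ has the inverse matrix. Apply Theorem~2 with $u=0$, $p=0$ and $s=-1$, and
let the cube grow. \hfill$\Box$

\head{Proof of Theorem 4.}
Since the weights on $S$ are fixed, it is enough to compare the restrictions
of the polynomials $C$ to $S\times S$. For $M'\le M$, the restriction of
$C[E_w,M']$ is a rational function of the moments of $w$ of order at most
$2M'$. The dimension of a semialgebraic set does not increase under
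semialgebraic maps, and it is preserved by closure and by injective
semialgebraic maps (Bochnak, Coste and Roy (1998, Section~2.8)). So all limits
of these restrictions lie in a semialgebraic set $Y$ of dimension at most
$\binom{2M+d}d$.

The forms $Q$ make up a convex cone of dimension $N(N+1)/2$. The map from $Q$
to the restriction of $C[E_u+Q,m]$ is rational. It is injective, because an
element of $\Pi_m$ is determined by its values on $S$. Hence the preimage of
$Y$ has dimension less than $N(N+1)/2$, and so has measure zero. \hfill$\Box$

\bigskip
\noindent{\bf References}
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Barthelm\'e, S., Amblard, P.-O., Tremblay, N. and Usevich, K. (2022).
Gaussian process regression in the flat limit. arXiv:2201.01074.

Bochnak, J., Coste, M. and Roy, M.-F. (1998).
{\em Real Algebraic Geometry.} Springer, Berlin.

Cohen, A. (1966). All admissible linear estimates of the mean vector.
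{\em Ann.\ Math.\ Statist.} {\bf 37} 458--463.

Eichinger, B., Luki\'c, M. and Simanek, B. (2021).
An approach to universality using Weyl $m$-functions. arXiv:2108.01629.

Henderson, R. (1916). Note on graduation by adjusted average.
{\em Trans.\ Actuarial Soc.\ Amer.} {\bf 17} 43--48.

Hirschowitz, A. (1985). La m\'ethode d'Horace pour l'interpolation \`a
plusieurs variables. {\em Manuscripta Math.} {\bf 50} 337--388.

Kro\'o, A. and Lubinsky, D. S. (2013). Christoffel functions and universality
in the bulk for multivariate orthogonal polynomials.
{\em Canad.\ J. Math.} {\bf 65} 600--620.

Lasserre, J. B. (2022). A disintegration of the Christoffel function.
arXiv:2203.16238.

Levin, B. Ya.\ (1964). {\em Distribution of Zeros of Entire Functions.}
Amer.\ Math.\ Soc., Providence.

Levin, D. (1998). The approximation power of moving least-squares.
{\em Math.\ Comp.} {\bf 67} 1517--1531.

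Loader, C. (1999). {\em Local Regression and Likelihood.} Springer, New York.

Marquardt, D. W. (1970). Generalized inverses, ridge regression, biased linear
estimation, and nonlinear estimation. {\em Technometrics} {\bf 12} 591--612.

M\"uller, H. G. (1987). Weighted local regression and kernel methods for
nonparametric curve fitting. {\em J. Amer.\ Statist.\ Assoc.} {\bf 82}
231--238.

Sidorenko, A. and Riedel, K. S. (1993). Sufficient conditions for a linear
estimator to be a local polynomial regression. arXiv:1803.06050 (posted 2018).

\end{document}
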